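\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\dhaus}{d_{\mathrm{haus}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\title{Sharp Limits of Mini-Batch Hard Negative Mining\\ via Convex Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu et al.\ justify hard negative mining by comparing the loss of the hardest triplet in a dataset with the distance from the embedding to a zero-loss embedding. In training, however, triplets are mined from mini-batches. We determine how much of the comparison survives. For any numbers of sampled anchors, positives and negatives, we find the smallest expected mined loss of an embedding in $\R^n$ that stays $\delta$-far from zero loss after a fraction $\eta$ of the data is discarded. For fixed $n$, $\eta$ and number of classes $c$, it has order $\delta^n$ under random sampling. Mining only the negative gives at best $\delta^{(n+1)/2}$, even with an unlimited batch. Taking the hardest triplet of the batch gives a loss linear in $\delta$ exactly when the batch size is at least of order $c^{2/3}\eta^{-1}\delta^{-(n-1)/3}$. Below this size, no function of the batch reliably distinguishes such embeddings from those with zero loss. The guarantees come from a removal lemma based on Dudley's approximation of convex bodies, and one explicit construction matches all of them.
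\end{abstract}

\section{Introduction}
The Triplet Loss asks that each sample be embedded closer to the samples of its own class than to those of any other class \cite{schroff}. Its success depends on how triplets are selected. Xu et al.\ \cite{xu} proposed a geometric reason for selecting hard ones: the largest triplet loss is comparable to a Hausdorff-like distance between the embedding and the set of embeddings that satisfy every triplet. On this account, a small mined loss certifies a nearly perfect embedding.

The maximum in their argument runs over all anchors, positives and negatives in the dataset. Practical miners see a random batch, and usually maximize over only one or two of the three positions. In this paper we ask how far the comparison extends to these miners, and we answer with matching bounds.

\textbf{Theorem \ref{thm:guarantee}} bounds the expected mined loss from below for every dataset, every number of candidates in each position, and every margin in $[0,1]$. \textbf{Theorem \ref{thm:example}} constructs an embedding showing that this bound is optimal in all parameters at once, up to multiplying the size $\delta$ of the violation by an absolute constant. \textbf{Theorem \ref{thm:any}} shows that the resulting batch size cannot be reduced by designing a different loss. Together they give a provable advantage of mining over random sampling, and they show that the linear comparison fails when only negatives are mined.

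\section{Literature Review}
FaceNet mines semi-hard negatives for all anchor--positive pairs in a large batch \cite{schroff}. The batch-hard rule of Hermans et al.\ mines both a positive and a negative for each anchor \cite{hermans}, while Wu et al.\ sample negatives with distance-dependent weights \cite{wu}. Movshovitz-Attias et al.\ observe that about $(N/B)^3$ batches of size $B$ are needed to see all triplets of $N$ points \cite{proxy}. This count ignores geometry, and it does not say how many triplets must be seen to detect a defect of a given size. Our bounds do not depend on $N$.

The closest work is that of Xu et al.\ \cite{xu}, from whom we take the question and the Hausdorff-like distance. Their theorems do not involve sampling. The sample complexity of learning from triplets has since been studied in depth \cite{alon,arvanitakis}. Those results control the fraction of incorrectly ordered triplets, whereas we ask what a small sampled loss implies about the distance to an embedding with no such triplet.

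Our question can also be phrased as property testing for what the clustering literature calls strict separation \cite{balcan}. Related results concern testing convexity from samples \cite{chen} and testing metric properties \cite{bao,tan}. The polynomial regularity lemma of Fox, Pach and Suk \cite{fox} applies to general semi-algebraic relations, but it measures error by the fraction of exceptional tuples. We allow only a small fraction of exceptional \emph{points}, and Theorem \ref{thm:example} shows that no bound in terms of this fraction alone is possible.

We borrow three techniques. Combining a matching of violations with a birthday argument is standard in property testing; see Fischer et al.\ \cite{fischer}. So is hiding a violation in a parity. Projecting boundary points along their normals onto a large sphere is the method of Dudley \cite{dudley} and of Bronshteyn and Ivanov \cite{bi} for approximating convex bodies. Our main step is to show that violated triplets, at a suitably chosen scale, have the convex structure that this method needs.

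\section{Background and Definitions}
A \emph{dataset} is a finite set $\X$ with positive probability weights $\mu$ and labels $h:\X\to\{1,\dots,c\}$. An embedding is a map $f:\X\to\R^n$. Throughout, $c\ge2$ and $n\ge2$. To fix the unit of length, we call $f$ \emph{admissible} if the image of each class has diameter at most $1$. The margin $\alpha\in[0,1]$ is arbitrary unless stated otherwise. The letter $C$ denotes an absolute constant, which may change between occurrences. In particular, it never depends on $n$, $c$, $\alpha$ or the dataset.

\subsection{Triplet Loss and Hard Negative Mining}
A \emph{triplet} $(x,y,z)$ consists of an anchor, a positive and a negative, with $h(x)=h(y)\ne h(z)$. We allow $x=y$. Its \emph{violation} is
\begin{equation}\label{eq:phi}
\phi(x,y,z)=\|f(x)-f(y)\|-\|f(x)-f(z)\|+\alpha ,
\end{equation}
and its loss is $[\phi]_+=\max(\phi,0)$. For admissible $f$ we have $\phi\le2$. A maximum of losses over an empty set is zero.

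\begin{definition}
\textbf{Hard loss}. The hard loss $H(f)$ is the maximum of $[\phi]_+$ over all triplets. We call $f$ \emph{Triplet-Separated} if $H(f)=0$.
\end{definition}

For $\alpha=0$ these are the notions of \cite{xu}. Following that paper, let
\[
\dhaus(f)=\inf_{g}\ \max_i\ d_H\bigl(f(h^{-1}(i)),\,g(h^{-1}(i))\bigr),
\]
where $g:\X\to\R^n$ is Triplet-Separated, $i$ runs over the non-empty classes, and $d_H$ is the Hausdorff distance.

\begin{definition}
\textbf{Mined loss}. Let $k=(k^\circ,k^+,k^-)$ be positive integers. Draw three pools of these sizes, with all samples independent and distributed as $\mu$. The mined loss $L_k(f)$ is the expected maximum of $[\phi]_+$ over the triplets whose anchor, positive and negative come from the first, second and third pool respectively.
\end{definition}

Random sampling is $k=(1,1,1)$, and mining only the negative is $k=(1,1,B)$. Batch-hard mining is $k=(1,B,B)$, and taking the hardest triplet of a batch is $k=(B,B,B)$. Any other rule that selects a triplet from the pools has expected loss at most $L_k$.

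Using one shared batch changes only constants. For example, the expected loss of the hardest triplet formed by three of $B\ge3$ samples lies between $L_{(B',B',B')}$, where $B'=\lfloor B/3\rfloor$, and $27L_{(B,B,B)}$. For the upper bound, assign each sample to a uniformly random pool.

\subsection{Covering Numbers}
We use two standard consequences of comparing volumes.
\begin{itemize}
\item[(V1)] A set of diameter at most $R$ in a normed space of dimension $d$ can be split into at most $(1+4R/r)^d$ parts of diameter at most $r$.
\item[(V2)] For $r\le R$, a Euclidean sphere of radius $R$ in $\R^n$ can be split into at most $2n(1+4R/r)^{n-1}\le(CR/r)^{n-1}$ parts of diameter at most $r$.
\end{itemize}

\section{Theory and Proofs}
\subsection{Overview and Problem Setup}
A sampled loss cannot detect points of negligible weight, so we allow a small fraction of the data to be discarded.

\begin{definition}
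\textbf{Trimmed loss and distance}. For $0<\eta<1$, let
\[
H_\eta(f)=\min_{\mu(S)\le\eta}H(f|_{\X\setminus S}),\qquad
d_\eta(f)=\min_{\mu(S)\le\eta}\dhaus(f|_{\X\setminus S}).
\]
\end{definition}

We work with $H_\eta$ and translate to $d_\eta$ in \textbf{Corollary \ref{cor}}. Write $k_1\le k_2\le k_3$ for the pool sizes in increasing order, and put
\begin{equation}\label{eq:P}
P_k(p,m)=\min\Bigl\{1,\ k_1p,\ \frac{k_1k_2p^2}{m},\ \frac{k_1k_2k_3p^3}{m^2}\Bigr\},
\qquad M(\delta)=c\,\delta^{-(n-1)/2}.
\end{equation}
The smallest mined loss compatible with $H_\eta(f)\ge\delta$ will be described by
\begin{equation}\label{eq:Psi}
\Psi_k(\delta,\eta)=\delta\,P_k(\eta,M(\delta))
=\min\Bigl\{\delta,\ k_1\eta\,\delta,\ \frac{k_1k_2\eta^2}{c}\,\delta^{(n+1)/2},\ \frac{k_1k_2k_3\eta^3}{c^2}\,\delta^{n}\Bigr\}.
\end{equation}
We will sort violated triplets into about $M(\delta)$ cells, inside which anchors, positives and negatives can be exchanged. The miner then succeeds whenever all three pools meet a common cell, and $P_k$ bounds the probability of this event from below, up to a constant factor.

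\subsection{Convex Approximation Applied to Hard Triplets}
The next lemma concerns points of $\R^n$, so $\phi$ denotes (\ref{eq:phi}) with $f$ the identity.

\begin{lemma}\label{lem:cells}
There is an absolute constant $C_1$ with the following property. Let $0<\gamma\le2$, and let $X,Z\subset\R^n$ be finite sets with $\diam X\le1$ and $\phi\le216\gamma$ on $X\times X\times Z$. Then
\[
T=\{(x,y,z)\in X\times X\times Z:\ \phi(x,y,z)\ge\gamma\}
\]
can be split into at most $(C_1/\gamma)^{(n-1)/2}$ cells such that $\phi(x_1,y_2,z_3)\ge\gamma/2$ whenever the triplets $(x_i,y_i,z_i)$, $i=1,2,3$, lie in one cell.
\end{lemma}

The proof is in Appendix A. A grid of mesh $\gamma$ would need order $\gamma^{-n}$ cells for the anchors alone. The saving comes from the upper bound on $\phi$, which forces the anchors of $T$ to lie near the boundary of the convex hull of $X$.

\subsection{The Guarantee for Mined Losses}
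\begin{lemma}\label{lem:birthday}
Suppose that each sample in three pools of sizes $k_1\le k_2\le k_3$ independently receives at most one tag from $\{1,\dots,m\}$. Tag $i$ has probability $q_i$, and $\sum_iq_i=p>0$. Then some tag appears in all three pools with probability at least $P_k(p,m)/128$.
\end{lemma}
\begin{proof}
Put $q=p/(2m)$. Using extra randomness, split tag $i$ into $\lfloor q_i/q\rfloor$ subtags of probability $q$ each, and discard the remainder. There are at least $2m-m=m$ subtags, and we keep exactly $m$. Let $W$ count those that appear in all three pools. Since $1-(1-q)^l\ge\frac12\min(1,lq)$,
\[
\E W\ge\frac m8\min\{1,\ k_1q,\ k_1k_2q^2,\ k_1k_2k_3q^3\}\ge\frac{P_k(p,m)}{64}.
\]
Two given subtags both appear in a pool of size $l$ with probability
\[
1-2(1-q)^l+(1-2q)^l\le\bigl(1-(1-q)^l\bigr)^2 .
\]
Hence $\E W^2\le\E W+(\E W)^2$. By Cauchy--Schwarz, $\Pr(W>0)\ge\E W/(1+\E W)\ge P_k(p,m)/128$.
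\end{proof}

\begin{theorem}\label{thm:guarantee}
If $f$ is admissible and $H_\eta(f)\ge\delta>0$, then $L_k(f)\ge\Psi_k(\delta/C,\eta)$ for every $k$.
\end{theorem}
\begin{proof}
A \emph{packing} is a non-negative weighting $\pi$ of the triplets in which each point $v$ has load at most $\mu(v)$. Here the load of $v$ is the total weight of the triplets containing it, counted with multiplicity. For $t>0$, let $p(t)$ be the largest mass of a packing supported on $\{\phi\ge t\}$. Fix such a largest packing, and let $S_t$ be the set of points $v$ whose load equals $\mu(v)$. The loads sum to $3p(t)$, so
\begin{equation}\label{eq:cover}
\mu(S_t)\le3p(t).
\end{equation}
Every triplet with $\phi\ge t$ meets $S_t$, since otherwise its weight could be increased. Thus $H(f|_{\X\setminus S_\delta})<\delta$, and the hypothesis gives $p(\delta)>\eta/3$.

We next choose a scale at which Lemma \ref{lem:cells} applies. Let $j\ge0$ be the least integer with
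\[
p(216^{j+1}\delta)\le p(216^j\delta)/6 .
\]
It exists because $p(t)=0$ for $t>2$. Put $\gamma=216^j\delta$. Minimality gives $p(\gamma)\ge6^{-j}\eta/3>0$, and so $\gamma\le2$. Take a largest packing on $\{\phi\ge\gamma\}$ and drop the triplets that meet $S_{216\gamma}$. By (\ref{eq:cover}), the mass lost is at most $\mu(S_{216\gamma})\le p(\gamma)/2$. Call the remaining packing $\pi$ and its mass $p$.

All triplets in $\X\setminus S_{216\gamma}$ have $\phi<216\gamma$. For each class, apply Lemma \ref{lem:cells} with $X$ the image of its surviving points and $Z$ the image of all other surviving points. This splits the support of $\pi$ into cells $T_1,\dots,T_m$, where
\begin{equation}\label{eq:pm}
p\ge6^{-j-1}\eta,\qquad 1\le m\le M(\gamma/C_1).
\end{equation}

Now tag the samples. A sample $v$ in the anchor pool receives tag $i$ with probability
\[
\pi\{\tau\in T_i:\ v\text{ is the anchor of }\tau\}\big/\mu(v).
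\]
These probabilities sum to at most $1$ because $\pi$ is a packing. Tag the other two pools in the same way, using their own positions. In every pool, the unconditional probability of tag $i$ is $\pi(T_i)$. Three samples from different pools with a common tag form a triplet with $\phi\ge\gamma/2$. Therefore Lemma \ref{lem:birthday} gives
\begin{equation}\label{eq:key}
\Pr(\text{the pools contain a triplet with }\phi\ge\gamma/2)\ \ge\ P_k(p,m)/128 .
\end{equation}
Each term of $P_k(p,m)$ has degree at most $3$ in $p$ and is non-increasing in $m$. Using (\ref{eq:pm}) and $\gamma=6^{3j}\delta$, we obtain
\[
L_k(f)\ge\frac{\gamma}{256}\,6^{-3j-3}P_k\bigl(\eta,M(\delta/C_1)\bigr)
=\frac{\delta}{256\cdot216}\,P_k\bigl(\eta,M(\delta/C_1)\bigr).
\]
This proves the theorem with $C=\max(C_1,\,256\cdot216)$.
\end{proof}

\subsection{A Matching Construction}
Let $0<\delta\le2^{-21}$. Take a maximal $6\sqrt\delta$-separated subset of the ball of radius $1/24$ about the origin of $\R^{n-1}$, and lift it vertically to the upper unit hemisphere in $\R^n$. Each lifted point is within $\sqrt2/24<1/16$ of the pole. The resulting set $U$ of unit vectors satisfies
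\begin{equation}\label{eq:U}
|U|\ge(144\sqrt\delta)^{-(n-1)}\ge8,\qquad 6\sqrt\delta\le\|u-v\|\le\tfrac18\quad\text{for distinct }u,v\in U.
\end{equation}
Give each $u\in U$ three bits $\omega(u)=(\omega_1,\omega_2,\omega_3)$, and define
\begin{equation}\label{eq:gadget}
x_u=\bigl(\tfrac18+\tfrac\delta2\omega_1\bigr)u,\qquad
y_u=-\bigl(\tfrac18+\delta\omega_2\bigr)u,\qquad
z_u=\bigl(\tfrac38+\alpha+2\delta-\delta\omega_3\bigr)u .
\end{equation}
The points $x_u,y_u$ form one class and the points $z_u$ form another.

\begin{lemma}\label{lem:gadget}
Both classes have diameter at most $1$. The only triplets with $\phi>0$ are the $(x_u,y_u,z_u)$ with $\omega(u)=111$, and these have $\phi=\delta$.
\end{lemma}
\begin{proof}
Comparing norms shows that points of different classes are at distance at least $\frac14+\alpha$. Two points denoted by the same letter are at distance at most $\frac18(\frac{11}8+2\delta)+\delta<\frac14$, so they cannot be the anchor and positive of a violated triplet. Also $\|y_u-x_v\|\le\frac14+2\delta$, while $\|y_u-z_w\|\ge\frac38+\alpha$ because $y_u\cdot z_w\le0$. This proves the diameter bound and leaves only the triplets $(x_u,y_v,z_w)$.

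Let $A,A',A''$ be the norms of these three points. Then
\[
\|x_u-y_v\|^2=(A+A')^2-AA'\|u-v\|^2,\qquad
\|x_u-z_w\|^2=(A''-A)^2+AA''\|u-w\|^2 .
\]
Since $A,A'\ge\frac18$, it follows that
\[
\|x_u-y_v\|\le A+A'-\tfrac1{32}\|u-v\|^2,\qquad
\|x_u-z_w\|\ge A''-A+\tfrac1{16}\|u-w\|^2 .
\]
Consequently
\[
\phi(x_u,y_v,z_w)\le\delta\bigl(\omega_1(u)+\omega_2(v)+\omega_3(w)-2\bigr)-\tfrac1{32}\bigl(\|u-v\|^2+\|u-w\|^2\bigr),
\]
with equality if $u=v=w$. In every other case, (\ref{eq:U}) bounds the right side by $\delta-36\delta/32<0$.
\end{proof}

We now build the dataset. Keep from $U$ one spare direction and $m_0=\lfloor(|U|-1)/4\rfloor\ge|U|/8$ disjoint \emph{blocks} of four directions. Take $\lfloor c/2\rfloor$ translated copies of (\ref{eq:gadget}), each with its own bits and its own two labels, and with centers at least $10$ apart. If $c$ is odd, add a distant one-point class. No triplet that leaves a single copy is violated. The total number of blocks is
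\begin{equation}\label{eq:m}
m=\lfloor c/2\rfloor m_0\ge\frac c{24}(144\sqrt\delta)^{-(n-1)}\ge M(2^{24}\delta).
\end{equation}
Let $0<\eta\le1/50$, and give weight $2\eta/m$ to each of the $12m$ points in blocks. These points contribute at most $16\eta/\lfloor c/2\rfloor\le48\eta/c<1/c$ to any class. Weight the remaining points so that every class has weight $1/c$.

To choose the bits, index the directions of each block by the even vectors $000,011,101,110$. Given $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_i\in\{0,1\}^3$, assign the bits $\xi_i+e\pmod2$ to direction $e$ of block $i$. Spare directions receive $000$. This defines admissible embeddings $f_\xi$ of one fixed dataset. Call $\xi$ \emph{even} if every $\xi_i$ has even parity, and \emph{odd} if every $\xi_i$ has odd parity.

If $\xi$ is even, the pattern $111$ never occurs, so $f_\xi$ is Triplet-Separated. If $\xi$ is odd, it occurs exactly once in each block. There are then exactly $m$ violated triplets, they are disjoint, and any set meeting all of them has weight at least $2\eta$. Hence $H_\eta(f_\xi)=\delta$.

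\begin{theorem}\label{thm:example}
Let $0<\delta\le2^{-21}$ and $0<\eta\le1/50$. There is a dataset with $c$ classes of equal weight and an admissible embedding $f$ such that $H_\eta(f)=\delta$ and $L_k(f)\le\Psi_k(C\delta,\eta)$ for all $k$ simultaneously.
\end{theorem}
\begin{proof}
Take $f=f_\xi$ with $\xi$ odd. The largest loss in the pools is $\delta$ if they contain one of the $m$ violated triplets, and zero otherwise. A union bound and (\ref{eq:m}) give
\[
L_k(f)\le\delta\min\Bigl\{1,\ m\prod_{l=1}^3\min\Bigl(1,\frac{2\eta k_l}{m}\Bigr)\Bigr\}
\le8\delta\,P_k(\eta,m)\le\Psi_k(2^{24}\delta,\eta).\qedhere
\]
\end{proof}

\subsection{Arbitrary Batch Losses}
One might hope to do better with a loss that uses the whole geometry of the batch. We show that the hardest triplet already detects the defect at the optimal rate. Define
\[
B_*(\delta,\eta)=M(\delta)^{2/3}/\eta=c^{2/3}\,\eta^{-1}\,\delta^{-(n-1)/3}.
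\]
A \emph{batch} is a sequence $(v_l,h(v_l),f(v_l))_{l\le B}$, with the $v_l$ drawn independently from $\mu$.

\begin{theorem}\label{thm:any}
Let $B\ge3$.
\begin{itemize}
\item[(a)] If $f$ is admissible and $H_\eta(f)\ge\delta>0$, then the batch contains a triplet with $\phi\ge\delta/2$ with probability at least
\[
\frac1{128}\min\Bigl\{1,\ \Bigl(\frac{B}{B_*(\delta/C,\eta)}\Bigr)^3\Bigr\}.
\]
\item[(b)] Let $0<\delta\le2^{-21}$ and $0<\eta\le1/50$, and take the dataset of Theorem \ref{thm:example}. For every function $\Lambda$ of the batch with values in $[0,1]$, there are admissible $f_0,f_1$ with $H(f_0)=0$ and $H_\eta(f_1)=\delta$ such that
\[
\E_{f_1}\Lambda-\E_{f_0}\Lambda\le\Bigl(\frac{B}{B_*(C\delta,\eta)}\Bigr)^3 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Form three pools of size $B'=\lfloor B/3\rfloor\ge B/5$. Take $j,\gamma,p,m$ from the proof of Theorem \ref{thm:guarantee}, and put $t=B'p/m^{2/3}$. Since $m\ge1$, we have $P_{(B',B',B')}(p,m)\ge\min\{1,t,t^2,t^3\}=\min\{1,t^3\}$. By (\ref{eq:pm}),
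\[
m^{2/3}\le6^{-j(n-1)}M(\delta/C_1)^{2/3},
\qquad\text{so}\qquad
t\ge\frac{B}{30B_*(\delta/C_1,\eta)}\ge\frac{B}{B_*(\delta/(30^3C_1),\eta)} .
\]
The claim follows from (\ref{eq:key}), because $\gamma\ge\delta$.

(b) Compare a uniformly random even $\xi$ with a uniformly random odd $\xi$, using the same samples $v_1,\dots,v_B$. Call a block \emph{exposed} if the samples include an $x$-point, a $y$-point and a $z$-point of that block. Each of these three types has weight $8\eta/m$. Hence some block is exposed with probability at most
\[
mB^3(8\eta/m)^3=512B^3\eta^3/m^2\le\bigl(B/B_*(2^{33}\delta,\eta)\bigr)^3 .
\]
Fix samples that expose no block. The batch then depends on at most two coordinates of each $\xi_i$. Any two coordinates of a random even vector are independent uniform bits, and the same holds for a random odd vector. The batch therefore has the same conditional distribution in both cases. It follows that the averages of $\E_{f_\xi}\Lambda$ over odd and over even $\xi$ differ by at most the displayed bound. Let $f_1$ minimize this expectation among odd $\xi$, and let $f_0$ maximize it among even $\xi$.
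\end{proof}

A Triplet-Separated embedding never shows a violation, and a constant number of repetitions raises the probability $1/128$ in (a) to $2/3$. In (b), $\Lambda$ may be the rejection probability of any randomized test. Thus, in the range of (b), the batch size needed to distinguish $H=0$ from $H_\eta\ge\delta$ with error at most $1/3$ lies between $B_*(C\delta,\eta)$ and $B_*(\delta/C,\eta)$. This holds for both one-sided and two-sided error.

\subsection{Recovering the Hausdorff-Like Distance}
It remains to pass from the hard loss to $\dhaus$. Xu et al.\ state a comparison of these quantities for embeddings of some minimum thickness \cite[Theorems 2 and 3]{xu}. Trimming can destroy thickness, so we use the following auxiliary form, which is proved directly in Appendix B.

\begin{lemma}\label{lem:repair}
Every embedding satisfies $H(f)\le4\dhaus(f)$. If $\alpha=0$, then $\dhaus(f)\le2nH(f)$. If $\alpha>0$, $H(f)\le\alpha/2$, and $f(\X)$ lies in a ball of radius $R$, then $\dhaus(f)\le2RH(f)/\alpha$.
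\end{lemma}

\begin{corollary}\label{cor}
Let $\alpha=0$, $0<\delta\le2^{-23}$ and $0<\eta\le1/50$. For every $k$,
\[
\Psi_k\Bigl(\frac{\delta}{Cn},\eta\Bigr)\ \le\ \inf\{L_k(f):\ d_\eta(f)\ge\delta\}\ \le\ \Psi_k(C\delta,\eta),
\]
where the infimum runs over all datasets with $c$ classes and all their admissible embeddings in $\R^n$.
\end{corollary}
\begin{proof}
Applying Lemma \ref{lem:repair} to each restriction of $f$ gives $H_\eta/4\le d_\eta\le2nH_\eta$. Now use Theorem \ref{thm:guarantee} with $\delta/(2n)$ and Theorem \ref{thm:example} with $4\delta$.
\end{proof}

\section{Illustrative Examples}
Consider the construction for $n=2$, two classes and fixed $\eta$. One class occupies two opposite arcs of a small circle, and the other occupies an arc of a larger concentric circle. Turning a point through an angle $\theta$ away from a collinear triplet reduces the violation by order $\theta^2$. The arcs therefore hold $m\asymp\delta^{-1/2}$ violated triplets that do not interact.

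A random triplet is violated only if its positive and its negative both match its anchor, so its expected loss has order $\delta/m^2\asymp\delta^2$. A perfect negative miner removes one of these coincidences and gives $\delta/m\asymp\delta^{3/2}$. Mining the positive as well gives order $\delta$.

Table \ref{tab} evaluates (\ref{eq:Psi}) in general dimension. By Corollary \ref{cor}, each entry is guaranteed for every dataset and is attained by the construction, up to constants.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Strategy & $k$ & Smallest mined loss & Linear in $\delta$ when\\
\hline
Random triplet & $(1,1,1)$ & $\delta^n$ & never\\
Hardest negative & $(1,1,B)$ & $\min\{\delta^{(n+1)/2},\,B\delta^n\}$ & never\\
Batch-hard & $(1,B,B)$ & $\min\{\delta,\,B^2\delta^n\}$ & $B\gtrsim\delta^{-(n-1)/2}$\\
Hardest triplet & $(B,B,B)$ & $\min\{\delta,\,B^3\delta^n\}$ & $B\gtrsim\delta^{-(n-1)/3}$\\
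\hline
\end{tabular}
\caption{Order of the smallest mined loss at trimmed distance at least $\delta$, for $\alpha=0$ and small $\delta$. The implied constants depend only on $n$, $c$ and $\eta$.}
\label{tab}
\end{table}

\section{Discussion}
\subsection{Insights on Mining and Batch Size}
Table \ref{tab} measures what mining gains. Fix $n$, $c$ and $\eta$, and suppose that the loss has been reduced to a small value $\ell$. Under random sampling, this certifies a trimmed distance of order $\ell^{1/n}$ and no better. Unlimited negative mining improves the certificate to $\ell^{2/(n+1)}$. A linear certificate requires mining in at least two positions, as the rule of Hermans et al.\ does.

Xu et al.\ hypothesize that collapse is avoided when the batch is not much larger than the dimension. Theorem \ref{thm:any} shows a cost of such batches. For a small absolute constant $\delta$, we have $B_*(C\delta,\eta)\ge2^{n-1}$. A batch of polynomial size can therefore miss a defect of constant size that affects a constant fraction of the data. Taking $\Lambda$ to be the indicator of a violation also gives a consequence for training. Any method that makes no update on a batch without violations stays at $f_1$ for an expected number of at least $(B_*(C\delta,\eta)/B)^3$ independent batches.

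\subsection{Limitations and Future Work}
The bounds concern the worst case. We have not optimized the constants, and they do not predict numerical batch sizes for a particular network. Theorems \ref{thm:guarantee}--\ref{thm:any} are sharp up to an absolute factor in $\delta$, whereas the translation in Corollary \ref{cor} loses a further factor $n$ in $\delta$.

Our samples are independent. The results do not cover miners that search the dataset for positives and negatives, or that build each batch from a few chosen classes. Embeddings restricted to a sphere satisfy Theorem \ref{thm:guarantee} after rescaling, but our construction does not lie on a sphere, and we leave their optimal exponents open.

\section{Conclusion}
We have determined the worst-case relation between a mini-batch mined Triplet Loss and the distance to a Triplet-Separated embedding. The linear relation proposed for the full dataset extends to mini-batches when at least two positions are mined and the batch exceeds an explicit threshold. For the hardest triplet of a batch, that threshold is optimal among all functions of the batch.

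\section{Appendix A. Proof of Lemma \ref{lem:cells}}
\begin{proof}
We may assume that $T$ is non-empty. Put $\varepsilon=216\gamma$ and $D=\diam X$. Since $n\ge2$ and $\gamma\le2$, factors of the form $C^n$ can be absorbed into $(C_1/\gamma)^{(n-1)/2}$.

Suppose first that $D\le8\varepsilon$. By (V1), split $X$ into at most $C^n$ parts of diameter at most $\gamma/6$. Sort the triplets by the parts containing their anchor and their positive. Within a cell,
\[
\phi(x_1,y_2,z_3)\ge\phi(x_3,y_3,z_3)-2\|x_1-x_3\|-\|y_2-y_3\|\ge\gamma/2 .
\]
From now on, assume $D>8\varepsilon$.

\medskip\noindent\emph{Step 1: each triplet determines an approximate outer normal of $X$.}
Fix $(x,y,z)\in T$, and put $a=\|x-y\|$ and $b=\|x-z\|$. From $0<a-b+\alpha\le\varepsilon$ we get $a-\varepsilon\le b<a+\alpha$. Some $y'\in X$ has $\|x-y'\|\ge D/2$. Since $\phi(x,y',z)-\phi(x,y,z)\le\varepsilon$, we have $a\ge D/2-\varepsilon$. Hence
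\begin{equation}\label{eq:ab}
a,b\ge D/4\ge2\varepsilon .
\end{equation}
The bound $\phi(y,x,z)\le\varepsilon$ gives $\|y-z\|\ge a+\alpha-\varepsilon\ge\max(a,b)-\varepsilon$. Let
\[
w=\frac{x-y}{a}-\frac{x-z}{b}.
\]
Then
\[
ab\|w\|^2=\|y-z\|^2-(a-b)^2\ge(\max(a,b)-\varepsilon)^2-(a-b)^2\ge(a-\varepsilon)(b-\varepsilon)\ge ab/4 .
\]
Thus $\frac12\le\|w\|\le2$. Put $\nu=w/\|w\|$.

For $x'\in X$, write $e=x'-x$, $s=\|x'-y\|-a$ and $s'=\|x'-z\|-b$. Then
\[
|s|,|s'|\le\|e\|\le D,\qquad s-s'=\phi(x',y,z)-\phi(x,y,z)\le\varepsilon .
\]
Expanding $\|x'-y\|^2$ and $\|x'-z\|^2$ gives the identities
\begin{align}
e\cdot w&=s-s'-\frac{\|e\|^2-s^2}{2a}+\frac{\|e\|^2-s'^2}{2b}\label{eq:id1}\\
&=(s-s')\,\frac{2a+s+s'}{2a}+(\|e\|^2-s'^2)\,\frac{a-b}{2ab}.\label{eq:id2}
\end{align}
The last term of (\ref{eq:id2}) is at most $8\varepsilon$, by (\ref{eq:ab}) and $a-b\le\varepsilon$. If $s\ge s'$, the first term is at most $\varepsilon(1+D/a)\le5\varepsilon$. If $s<s'$, it is non-positive, because $2a+s+s'\ge2(a+s)\ge0$. So $e\cdot w\le13\varepsilon$, and
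\begin{equation}\label{eq:normal}
(x'-x)\cdot\nu\le26\varepsilon\qquad\text{for all }x'\in X .
\end{equation}
From (\ref{eq:id1}), (\ref{eq:ab}) and $\phi(x,y,z)>0$ we also obtain
\begin{equation}\label{eq:lower}
\phi(x',y,z)\ge(x'-x)\cdot w-2\|x'-x\|^2/D .
\end{equation}

\medskip\noindent\emph{Step 2: grouping by position and normal.}
Fix a sphere of radius $2D$ centered at a point of $X$. For each triplet in $T$, the ray from $x$ in direction $\nu$ meets this sphere at a point $q=x+\ell\nu$ with $D\le\ell\le3D$. By (V2), split the sphere into at most $(CD/\varepsilon)^{(n-1)/2}$ parts of diameter at most $\sqrt{D\varepsilon}$. Group the triplets by the part containing $q$.

Take two triplets in one group, and mark the data of the second by primes. We have
\[
\|\ell\nu-\ell'\nu'\|^2=(\ell-\ell')^2+\ell\ell'\|\nu-\nu'\|^2\ge D^2\|\nu-\nu'\|^2 .
\]
Applying (\ref{eq:normal}) to both triplets gives
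\begin{align*}
D\varepsilon\ge\|q-q'\|^2
&=\|x-x'\|^2+\|\ell\nu-\ell'\nu'\|^2+2\ell(x-x')\cdot\nu+2\ell'(x'-x)\cdot\nu'\\
&\ge\|x-x'\|^2+D^2\|\nu-\nu'\|^2-312D\varepsilon .
\end{align*}
Therefore
\begin{equation}\label{eq:close}
\|x-x'\|^2\le313D\varepsilon,\qquad\|x-x'\|\,\|\nu-\nu'\|\le157\varepsilon .
\end{equation}
It follows that $(x'-x)\cdot\nu=(x'-x)\cdot\nu'+(x'-x)\cdot(\nu-\nu')\ge-183\varepsilon$. By (\ref{eq:lower}), $\phi(x',y,z)\ge-366\varepsilon-626\varepsilon=-992\varepsilon$.

Let $r^+(x')=\max_{v\in X}\|x'-v\|$ and $r^-(x')=\min_{v\in Z}\|x'-v\|$. By hypothesis, $r^+(x')-r^-(x')+\alpha\le\varepsilon$. Subtracting the lower bound on $\phi(x',y,z)$ gives
\begin{equation}\label{eq:brackets}
\bigl[r^+(x')-\|x'-y\|\bigr]+\bigl[\|x'-z\|-r^-(x')\bigr]\le993\varepsilon .
\end{equation}
Both brackets are non-negative, so each is at most $993\varepsilon$. This holds for every anchor $x'$ and every triplet $(x,y,z)$ of the group.

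\medskip\noindent\emph{Step 3: refining the groups.}
By (\ref{eq:close}) and (V1), split each group into at most $C^n$ subgroups whose anchor sets have diameter at most $\sqrt{D\gamma}/8\le D/8$. Fix a subgroup with anchor set $A$, and a point $x_0\in A$. If $v$ is a positive or a negative of this subgroup, then $\|x_0-v\|\ge D/8$ by (\ref{eq:ab}). The affine function $g_v(x)=(x-v)\cdot(x_0-v)/\|x_0-v\|$ satisfies
\begin{equation}\label{eq:affine}
0\le\|x-v\|-g_v(x)\le\frac{\|x-x_0\|^2}{2\|x_0-v\|}\le\frac\gamma{16}\qquad(x\in A).
\end{equation}
The restrictions of affine functions to $A$, with the supremum norm, form a normed space of dimension at most $n+1$. By (\ref{eq:brackets}) and (\ref{eq:affine}), the functions $g_y$ of the positives form a set of diameter at most $C\gamma$ in this space. So do the functions $g_z$ of the negatives. By (V1), split each of these two sets into at most $C^{n+1}$ parts of diameter at most $\gamma/8$. A cell consists of the triplets of the subgroup for which $g_y$ and $g_z$ lie in a given pair of parts.

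Take three triplets in one cell. Replacing $y_1$ by $y_2$, or $z_1$ by $z_3$, changes the distance to $x_1$ by at most $\gamma/8+\gamma/16<\gamma/4$. Hence
\[
\phi(x_1,y_2,z_3)\ge\phi(x_1,y_1,z_1)-\gamma/2\ge\gamma/2 .
\]
The number of cells is at most $(CD/\varepsilon)^{(n-1)/2}C^{3n+2}\le(C_1/\gamma)^{(n-1)/2}$.
\end{proof}

\section{Appendix B. Proof of Lemma \ref{lem:repair}}
\begin{proof}
Suppose that each embedded point is within $t$ of a point of the same class in a Triplet-Separated configuration. Replacing the three points of a triplet by these neighbors changes $\phi$ by at most $4t$. This proves $H\le4\dhaus$.

Let $\varepsilon=H(f)$, which we may assume positive. If $\alpha\ge2\varepsilon$, dilate $f$ by $\alpha/(\alpha-\varepsilon)$ about the center of the given ball. The result is Triplet-Separated, and no point moves by more than $2R\varepsilon/\alpha$.

Now let $\alpha=0$ and $\lambda=2n\varepsilon$. Write $r(x)$ for the largest distance from an embedded point $x$ to its own class. Let an embedded class $X$ have a smallest enclosing ball with center $o$ and radius $R$. The center lies in the convex hull of the points of $X$ on the boundary of the ball. By Carath\'eodory's theorem, there is a random point $Y\in X$ with at most $n+1$ values such that $\E Y=o$ and $\|Y-o\|=R$. Hence
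\begin{equation}\label{eq:r1}
r(x)^2\ge\E\|x-Y\|^2=\|x-o\|^2+R^2\qquad(x\in X).
\end{equation}
If $R>0$ and $Y=y_l$ with probability $w_l$, then $2R^2=\E\|y_l-Y\|^2\le(1-w_l)r(y_l)^2$. Convexity of $w/(1-w)$ gives
\begin{equation}\label{eq:r2}
\E\,r(Y)^2\ge2R^2\sum_l\frac{w_l}{1-w_l}\ge2R^2\Bigl(1+\frac1n\Bigr).
\end{equation}
Move each $x\in X$ to $x'=(1-t)x+to$, where $t=\min(1,\lambda/R)$, and $t=1$ if $R=0$. Do the same for every class. No point moves by more than $\lambda$, so it suffices to show that the result is Triplet-Separated.

Take points $x\in X$ and $z\in Z$ in different classes, with radii $R\ge\tilde R$ and contraction parameters $t\le s$. We must prove
\begin{equation}\label{eq:goal}
\|x'-z'\|\ge\max\{(1-t)r(x),\,(1-s)r(z)\}.
\end{equation}
This is trivial if $t=1$, so assume $t=\lambda/R<1$. Let $\hat x$ equal $x$ with probability $1-t$, and a sample of $Y$ otherwise. Define $\hat z$ independently in the same way, using $z$, $s$ and the class $Z$. Their means are $x'$ and $z'$. Writing $\Var$ for the expected squared distance to the mean,
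\begin{align*}
\Var\hat x&=t(1-t)\|x-o\|^2+tR^2,\\
\Var\hat z&\le(2s-s^2)\tilde R^2=\tilde R^2-[\tilde R-\lambda]_+^2\le R^2-(R-\lambda)^2=(2t-t^2)R^2 .
\end{align*}
By (\ref{eq:r1}), the sum of the variances is at most $t(1-t)r(x)^2+2tR^2$.

All $u\in X$ and $v\in Z$ satisfy $\|u-v\|\ge\max(r(u),r(v))-\varepsilon$ and $r(u),r(v)\le2R$. Hence $\|u-v\|^2\ge\max(r(u),r(v))^2-4R\varepsilon$. With $\bar r=\max(r(x),r(z))$, inequality (\ref{eq:r2}) gives
\[
\E\|\hat x-\hat z\|^2\ge(1-t)\bigl[(1-s)\bar r^2+s\,r(x)^2\bigr]+2tR^2\Bigl(1+\frac1n\Bigr)-4R\varepsilon .
\]
Our choice of $\lambda$ makes $2tR^2/n=4R\varepsilon$. Subtracting the variances, we obtain
\[
\|x'-z'\|^2\ge(1-t)\bigl[(1-s)\bar r^2+(s-t)r(x)^2\bigr].
\]
Since $t\le s$, the right side is at least $(1-t)^2r(x)^2$ and at least $(1-s)^2r(z)^2$. This proves (\ref{eq:goal}).
\end{proof}

\end{document}
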